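\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\dd}{\downarrow\downarrow}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Correlation detection against alternatives with memory: Critical block length from the doubly minimized R\'enyi mutual information}
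\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doubly minimized R\'enyi mutual informations govern the error exponents for testing $n$ copies of a bipartite quantum state against memoryless product states. These formulas fail if the two independent sides may have unlimited memory. We ask how much memory they tolerate, and allow arbitrary correlations on each side within blocks of growing length $m$. Consider a type-II rate between the critical rate $R_{1/2}$ and the mutual information, and let $s\in(1/2,1)$ be the smallest optimal R\'enyi order at this rate. For every state, the direct exponent is unchanged if $m$ is asymptotically at most $(\log n)/I_s^{\dd}$, where $I_s^{\dd}$ is the doubly minimized Petz R\'enyi mutual information. This threshold is sharp for separable states. It is sharp for all states if the alternative is enlarged to every state that is invariant under shuffling the blocks of one side. For that alternative we also determine the Stein exponent and the strong converse exponent. For pure states we determine the Stein exponent against product alternatives. The main tool is a non-asymptotic bound for quantum permutation tests whose constants do not depend on the dimension.
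\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Correlation detection is the task of distinguishing $n$ copies of a bipartite state $\rho_{AB}$ from states in which $A^n$ and $B^n$ are independent. Two independent sources can look correlated when each has a long memory, so the difficulty of the task depends on how much memory the alternative hypothesis admits. This paper quantifies that dependence. We first recall the two extreme cases.

\paragraph*{Memoryless setting.}
Let the alternative consist of the states $\sigma_A^{\otimes n}\otimes\tau_B^{\otimes n}$, and let the type-II error be at most $e^{-nR}$. Burri~\cite{burri_op} proved that the Stein exponent is the mutual information $I$, and that the direct exponent and the strong converse exponent are
\begin{equation}\label{eq:E}
E(R)\coloneqq\sup_{s\in(\frac12,1)}\frac{1-s}{s}\bigl(I_s^{\dd}-R\bigr),
\qquad
\widetilde E(R)\coloneqq\sup_{s\in(1,\infty)}\frac{s-1}{s}\bigl(R-\widetilde I_s^{\dd}\bigr).
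\end{equation}
Here $I_s^{\dd}$ and $\widetilde I_s^{\dd}$ are the doubly minimized Petz and sandwiched R\'enyi mutual information (PRMI and SRMI) of $\rho_{AB}$. The first formula holds above a critical rate $R_{1/2}$. The same work shows that permutation invariance of $A^n$ can replace the i.i.d.\ assumption, but that this symmetry cannot simply be dropped. Against all products $\sigma_{A^n}\otimes\tau_{B^n}$, no test for a separable state does better than guessing.

\paragraph*{Setting with memory.}
To interpolate between these cases, we divide the $n=mk$ copies into $k$ blocks of length $m$ and consider the alternative
\begin{equation}\label{eq:block-alt}
\bigl\{\sigma_{A^m}^{\otimes k}\otimes\tau_{B^m}^{\otimes k}\bigr\}_{\sigma_{A^m},\tau_{B^m}},
\end{equation}
where the block states are arbitrary. The two extremes are $m=1$ and $m=n$. How fast may $m$ grow before the exponents in~\eqref{eq:E} deteriorate?

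We study two larger alternatives alongside~\eqref{eq:block-alt}. One consists of the product states that are invariant under permutations of the $k$ blocks of $A^n$. We call this one and~\eqref{eq:block-alt} the \emph{product alternatives}. The other consists of all states with this invariance, and we call it the \emph{shuffle-invariant alternative}. Tests against it are the quantum counterpart of permutation tests of independence~\cite{pitman}.

The relevant parameter turns out to be
\begin{equation}
\kappa\coloneqq\lim_{m\to\infty}\frac{\log n}{m}\in[0,\infty],
\end{equation}
so that a smaller $\kappa$ means a longer memory. One could apply the method of~\cite{burri_op} to the state $\rho_{AB}^{\otimes m}$. That method uses the universal permutation invariant state, which costs a rate of $\max\{0,2\log d-\kappa\}$ on a side of dimension $d$. It is therefore lossless only if $\kappa\geq 2\log d$.

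We show that the threshold is set by the correlations of the state and not by its dimension. The starting point is a non-asymptotic bound (Theorem~\ref{thm:oneshot}). For $s\in[\frac12,1)$ and any bipartite state, the Petz divergence per copy between $k$ copies and the set of shuffle-invariant states is $\min\{I_s^{\dd},\log k\}$, up to an error of at most $4/(1-s)$. Applied to blocks, this bound shows that the exponent
\begin{equation}\label{eq:Ekappa}
E_\kappa(R)\coloneqq\sup_{s\in(\frac12,1)}\frac{1-s}{s}\bigl(\min\{I_s^{\dd},\kappa\}-R\bigr)
\end{equation}
is always achievable. If the state is separable or the alternative is the shuffle-invariant one, then it is optimal for $R>R_{1/2}$ and $\kappa\geq I_{1/2}^{\dd}$ (Theorem~\ref{thm:direct}). In the same two cases, the memoryless exponent at a rate $R\in(R_{1/2},I)$ survives if and only if $\kappa\geq I_{s_R}^{\dd}$, where $s_R$ is the smallest optimal order (Corollary~\ref{cor:critical}). Thus $(\log n)/I_{s_R}^{\dd}$ is the longest tolerable memory.

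We also treat the strong converse exponent (Theorem~\ref{thm:sc}) and the Stein exponent (Theorem~\ref{thm:stein}). Table~\ref{tab:results} lists the main exact formulas with their ranges of validity.

\begin{table}
\begin{tabular}{p{0.2\textwidth}p{0.19\textwidth}p{0.29\textwidth}p{0.26\textwidth}}\toprule
\textbf{Alternative, state}&\textbf{Stein exponent}&\textbf{Direct exponent}&\textbf{Strong converse exponent}\\\midrule
memoryless,\newline any state~\cite{burri_op}&$I$&$E(R)$ if $R>R_{1/2}$&$\widetilde E(R)$\\\midrule
shuffle-invariant,\newline any state&$\min\{I,\kappa\}$&$E_\kappa(R)$ if $R>R_{1/2}$\newline and $\kappa\geq I_{1/2}^{\dd}$&$\widetilde E(R)$ if $R\leq\kappa$,\newline $\widetilde E(\kappa)+R-\kappa$ if $R>\kappa$\\\midrule
product,\newline any state&$I$ if $\kappa\geq I$&$E(R)$ if $R\in(R_{1/2},I)$\newline and $\kappa\geq I_{s_R}^{\dd}$&$\widetilde E(R)$ if $R\leq\kappa$\\\midrule
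product,\newline separable state&$\min\{I,\kappa\}$&$E_\kappa(R)$ if $R>R_{1/2}$\newline and $\kappa\geq I_{1/2}^{\dd}$&see third row\\\midrule
product,\newline pure state&$\min\{I,\frac{I+\kappa}{2}\}$&see third row&see third row\\\bottomrule
\end{tabular}
\caption{Exponents for the null hypothesis $\rho_{AB}^{\otimes n}$. The last four rows are proved in this paper. They concern blocks of length $m\to\infty$ with $(\log n)/m\to\kappa$.}
\label{tab:results}
\end{table}

\paragraph*{Related work.}
The closest work is~\cite{burri_op}, which extends results for classical distributions~\cite{th2018} and for one known marginal~\cite{ht2016}. Other aspects of memoryless correlation detection are studied in~\cite{bbh,tumula,wmt}. For $m=n$, the problem is equivalent to entanglement testing, whose Stein exponent is the regularized relative entropy of entanglement~\cite{bp,hy,lami}. We are not aware of earlier results on the exponents between these extremes, even for classical distributions.

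Logarithmic block lengths are known to be critical for estimating block distributions, where the constant is the entropy rate~\cite{marton}. A comparison of $\log k$ with a mutual information also occurs in convex splitting~\cite{adj,chenggao}. There a single correlated pair is hidden among $k$ positions, whereas here all $k$ pairs are shuffled and the reference state is optimized. Classical shuffled samples have been analyzed by second-moment methods in work on unaligned databases~\cite{cmk,knazer,eh,ph} and on permutation mixtures~\cite{hnw}. Our Lemma~\ref{lem:cycle} is the operator form of the cycle expansion used for databases. The entanglement left in shuffled pure two-qubit states was computed in~\cite{eisert}, and our treatment of pure states uses the same Schur-Weyl decomposition.

\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and collects the known results that we use. Section~\ref{sec:main} contains the dimension-free bound~(\ref{ssec:oneshot}) and the results on the direct exponent~(\ref{ssec:direct}), the strong converse exponent~(\ref{ssec:sc}), and the Stein exponent~(\ref{ssec:stein}). The proofs are in the appendices.

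\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural and Hilbert spaces have finite dimension. We write $d_A$ for the dimension of $A$, $\cS(A)$ for its set of states, and $A^k$ for $A^{\otimes k}$. The Schatten $p$-norm is $\|\cdot\|_p$. For self-adjoint $X$ and $Y$, the spectral projection of $X-Y$ for $[0,\infty)$ is denoted by $\{X\geq Y\}$. A state on $AB$ is \emph{separable} if it is a convex combination of product states.

\subsection{Permutation invariance}
For $\pi\in S_k$, let $U(\pi)$ be the unitary that permutes the factors of $A^k$. It acts trivially on $B^k$. The \emph{shuffle} of an operator $Y$ on $A^kB^k$ is
\begin{equation}
\cT_k(Y)\coloneqq\frac{1}{k!}\sum_{\pi\in S_k}U(\pi)YU(\pi)^\dagger .
\end{equation}
The map $\cT_k$ is an orthogonal projection for the Hilbert-Schmidt inner product, and it does not increase any Schatten norm.

Let $\cS_{\sym}(A^m)$ be the set of permutation invariant states on $A^m$. There is a \emph{universal state} $\omega_{A^m}\in\cS_{\sym}(A^m)$ with at most $(m+1)^{d_A-1}$ distinct eigenvalues such that~\cite{ckr,ht2016}
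\begin{equation}\label{eq:universal}
\sigma_{A^m}\leq(m+1)^{d_A^2-1}\omega_{A^m}\qquad\forall\sigma_{A^m}\in\cS_{\sym}(A^m).
\end{equation}

\subsection{Divergences and R\'enyi mutual information}\label{ssec:rmi}
For $s\in(0,1)$, the Petz divergence is $D_s(\rho\|\xi)\coloneqq\frac{1}{s-1}\log\tr[\rho^s\xi^{1-s}]$. For $s\in(1,\infty)$, the sandwiched divergence is $\widetilde D_s(\rho\|\xi)\coloneqq\frac1{s-1}\log\tr[(\xi^{\frac{1-s}{2s}}\rho\,\xi^{\frac{1-s}{2s}})^s]$ if the support of $\xi$ contains that of $\rho$, and it is infinite otherwise. Both tend to the relative entropy $D$ as $s\to1$. For $\rho\in\cS(AB)$, let
\begin{equation}
I_s^{\dd}(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}D_s(\rho\|\sigma_A\otimes\tau_B),\qquad
\widetilde I_s^{\dd}(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}\widetilde D_s(\rho\|\sigma_A\otimes\tau_B),
\end{equation}
and $I(A:B)_\rho\coloneqq D(\rho\|\rho_A\otimes\rho_B)$. We omit the argument $(A:B)_\rho$ when the state is $\rho$. The relative entropy of entanglement $E_{\mathrm{rel}}$ is the minimum of $D(\rho\|\eta)$ over separable $\eta$.

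We use the following facts from~\cite{burri_prop}. For $s\in[\frac12,1)$, $I_s^{\dd}$ is additive on tensor products. It is continuous in $s$, it tends to $I$ as $s\to1$, and $(1-s)I_s^{\dd}$ is concave in $s$. The function $(\sigma,\tau)\mapsto\tr[\rho^{1/2}(\sigma\otimes\tau)^{1/2}]$ is jointly concave. The critical rate of~\cite{burri_op} is
\begin{equation}
R_{1/2}\coloneqq I_{1/2}^{\dd}-\frac14\frac{\partial}{\partial s^+}I_s^{\dd}\Big|_{s=1/2}\geq0 .
\end{equation}

\subsection{Binary quantum state discrimination}\label{ssec:testing}
For $k\geq1$, consider the three subsets of $\cS(A^kB^k)$ given by
\begin{align}
\cH_k^{\iid}&\coloneqq\{\sigma^{\otimes k}\otimes\tau^{\otimes k}:\sigma\in\cS(A),\ \tau\in\cS(B)\},\\
\cH_k^{\sym}&\coloneqq\{\sigma\otimes\tau:\sigma\in\cS_{\sym}(A^k),\ \tau\in\cS(B^k)\},\\
\cH_k^{\sh}&\coloneqq\{\xi\in\cS(A^kB^k):\cT_k(\xi)=\xi\}.
\end{align}
A \emph{test} is an operator $0\leq T\leq1$. For $\bullet\in\{\iid,\sym,\sh\}$ and $\mu\geq0$, the smallest type-I error compatible with type-II error $\mu$ is
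\begin{equation}
\hat\alpha_{k,\rho}^\bullet(\mu)\coloneqq\min_{0\leq T\leq1}\Bigl\{\tr[\rho^{\otimes k}(1-T)]:\max_{\xi\in\cH_k^\bullet}\tr[\xi T]\leq\mu\Bigr\}.
\end{equation}
The three sets are nested, so $\hat\alpha^{\iid}_{k,\rho}\leq\hat\alpha^{\sym}_{k,\rho}\leq\hat\alpha^{\sh}_{k,\rho}$. The type-II error of $T$ against $\cH_k^{\sh}$ equals $\|\cT_k(T)\|_\infty$.

For $\bullet\in\{\iid,\sym\}$, it is shown in~\cite{burri_op} that $\hat\alpha^\bullet_{n,\rho}(e^{-nR})$ tends to $0$ for $R<I$ and to $1$ for $R>I$, and that
\begin{align}
\lim_{n\to\infty}-\tfrac1n\log\hat\alpha^\bullet_{n,\rho}(e^{-nR})&=E(R)\qquad\forall R>R_{1/2},\label{eq:known-direct}\\
\lim_{n\to\infty}-\tfrac1n\log\bigl(1-\hat\alpha^\bullet_{n,\rho}(e^{-nR})\bigr)&=\widetilde E(R)\qquad\forall R\geq0.\label{eq:known-sc}
\end{align}
Equation~\eqref{eq:known-sc} is stated there for states whose $\widetilde I_s^{\dd}$ is not constant on $(1,\infty)$. It also holds in the constant case, where $\widetilde E(R)=\max\{0,R-I\}$. The optimality part is proved in~\cite{burri_op} for all states. For achievability, multiply an optimal test for a rate $R'<\min\{R,I\}$ by $e^{-n(R-R')}$.

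\section{Main results}\label{sec:main}

\paragraph*{Correlation detection with memory.}
Let $(k_m)_{m\geq1}$ be a sequence of positive integers for which
\begin{equation}
\kappa\coloneqq\lim_{m\to\infty}\frac1m\log k_m\in[0,\infty]
\end{equation}
exists. We abbreviate $k=k_m$ and $n=mk_m$, so that $(\log n)/m\to\kappa$. We regard $\rho^{\otimes n}$ as $k$ copies of the bipartite state $\rho^{\otimes m}\in\cS(A^mB^m)$ and define
\begin{equation}
\eps_m^\bullet(R)\coloneqq\hat\alpha^\bullet_{k,\rho^{\otimes m}}(e^{-nR}).
\end{equation}
In this context, $\cH_k^\bullet$ and $\cT_k$ refer to the blocks $A^m$ and $B^m$. In particular, $\bullet=\iid$ gives the alternative~\eqref{eq:block-alt}. Since that alternative contains the memoryless one,
\begin{equation}\label{eq:order}
\hat\alpha^{\iid}_{n,\rho}(e^{-nR})\leq\eps_m^{\iid}(R)\leq\eps_m^{\sym}(R)\leq\eps_m^{\sh}(R).
\end{equation}

\subsection{A dimension-free bound for permutation tests}\label{ssec:oneshot}

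\paragraph*{Problem formulation.}
The dimension of a block can be much larger than the number of blocks. We therefore need a bound on $\hat\alpha^{\sh}_{k,\rho}$ in which $d_A$ and $d_B$ do not appear. The following theorem provides one for every $k$.

\begin{thm}[Dimension-free bound]\label{thm:oneshot}
Let $\rho\in\cS(AB)$, $k\geq1$, and $s\in[\frac12,1)$. Then
\begin{equation}\label{eq:oneshot}
\min\{I_s^{\dd},\log k\}-\frac{4}{1-s}\leq\frac1k\min_{\xi\in\cH_k^{\sh}}D_s(\rho^{\otimes k}\|\xi)\leq\min\{I_s^{\dd},\log k\}.
\end{equation}
Moreover, for every $R\in\mathbb R$,
\begin{equation}\label{eq:oneshot-test}
-\frac1k\log\hat\alpha^{\sh}_{k,\rho}(e^{-kR})\geq\frac{1-s}{s}\bigl(\min\{I_s^{\dd},\log k\}-R\bigr)-\frac4s .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:oneshot}.
\end{proof}

The upper bound comes from two natural choices of $\xi$: the best i.i.d.\ product state and the shuffle of $\rho^{\otimes k}$. The lower bound says that no shuffle-invariant state improves on the better of the two by more than a constant per copy.

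The proof estimates the Schatten $(1/s)$-norm of $\cT_k((\rho^s)^{\otimes k})$ by a maximum of two terms, in the manner of Rosenthal's inequality~\cite{rosenthal}. For $s=\frac12$, the squared norm is a sum over cycles. For $s>\frac12$, we split $\rho^{s/2}$ according to the size of its likelihood ratio with respect to the optimal product state. Each part is then reduced to the case $s=\frac12$, one by interpolation and the other by a change of density. The splitting is made with the solution of a Sylvester equation, because pinching would reintroduce the dimension.

\subsection{Direct exponent and critical block length}\label{ssec:direct}

\paragraph*{Problem formulation.}
We now ask how fast $\eps_m^\bullet(R)$ decays. Under the conditions of the following theorem, the only effect of memory is to cap the doubly minimized PRMI at $\kappa$.

\begin{thm}[Direct exponent]\label{thm:direct}
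Let $\rho\in\cS(AB)$ and $\bullet\in\{\iid,\sym,\sh\}$. For all $\kappa\in[0,\infty]$ and $R\in(0,\infty)$,
\begin{equation}\label{eq:direct}
\liminf_{m\to\infty}-\frac1n\log\eps_m^\bullet(R)\geq\sup_{s\in(\frac12,1)}\frac{1-s}{s}\bigl(\min\{I_s^{\dd},\kappa\}-R\bigr).
\end{equation}
Suppose that $\bullet=\sh$ or that $\rho$ is separable. If $\kappa\geq I_{1/2}^{\dd}$ and $R>R_{1/2}$, then the limit exists and equality holds.
\end{thm}
\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

Achievability follows from Theorem~\ref{thm:oneshot} and additivity. For optimality, we construct an alternative that imitates $\rho$ on a fraction of the blocks, at a cost of $\kappa$ per copy, and is memoryless on the others. This reduces the problem to~\eqref{eq:known-direct}.

For $R\in(R_{1/2},I)$, let $s_R\in(\frac12,1)$ be the smallest order that attains the supremum defining $E(R)$. The following corollary locates the point at which memory starts to matter. It needs no lower bound on $\kappa$.

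\begin{cor}[Critical block length]\label{cor:critical}
Let $\rho\in\cS(AB)$, $\bullet\in\{\iid,\sym,\sh\}$, and $R\in(R_{1/2},I)$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa\geq I_{s_R}^{\dd}$, then $\lim_{m\to\infty}-\frac1n\log\eps_m^\bullet(R)=E(R)$.
\item If $\kappa<I_{s_R}^{\dd}$, and if $\bullet=\sh$ or $\rho$ is separable, then $\limsup_{m\to\infty}-\frac1n\log\eps_m^\bullet(R)<E(R)$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

Since $E(R)>0$, we have $I_{s_R}^{\dd}>R$. In the situation of~(b), there is thus a range $R<\kappa<I_{s_R}^{\dd}$ in which the type-I error still decays exponentially, but more slowly than without memory.

\begin{rem}[Cases not determined]
For $R<\kappa<I_{1/2}^{\dd}$, and for $R\leq R_{1/2}$, we do not determine the direct exponent. An extension of Theorem~\ref{thm:oneshot} to orders below $\frac12$ would be the natural tool, and we leave it open. For entangled states and product alternatives, we prove the sufficient condition in Corollary~\ref{cor:critical}~(a) but not its necessity.
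\end{rem}

\subsection{Strong converse exponent}\label{ssec:sc}

\paragraph*{Problem formulation.}
Next we consider the decay of $1-\eps_m^\bullet(R)$. In contrast to the direct exponent, the memoryless formula persists as long as the rate itself does not exceed $\kappa$.

\begin{thm}[Strong converse exponent]\label{thm:sc}
Let $\rho\in\cS(AB)$, $\bullet\in\{\iid,\sym,\sh\}$, and $R\in[0,\infty)$. If $R\leq\kappa$, then
\begin{equation}
\lim_{m\to\infty}-\frac1n\log\bigl(1-\eps_m^\bullet(R)\bigr)=\widetilde E(R).
\end{equation}
If $R>\kappa$, then
\begin{equation}\label{eq:sc2}
\lim_{m\to\infty}-\frac1n\log\bigl(1-\eps_m^{\sh}(R)\bigr)=\widetilde E(\kappa)+R-\kappa .
\end{equation}
For separable $\rho$ and $\kappa\leq I$, \eqref{eq:sc2} also holds for both product alternatives.
\end{thm}
\begin{proof}
See Appendix~\ref{app:sc}.
\end{proof}

The achievability proof works on two scales. Within a block, the pinched Neyman-Pearson projection used in~\cite{ht2016,burri_op} selects a rare component of $\rho^{\otimes m}$ that is strongly correlated. Across blocks, Theorem~\ref{thm:oneshot} is applied to this component.

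\subsection{Stein exponent}\label{ssec:stein}

We say that the \emph{Stein exponent} equals $S$ if $\eps_m^\bullet(R)\to0$ for all $R<S$ and $\eps_m^\bullet(R)\to1$ for all $R>S$. This definition includes the strong converse property.

\begin{thm}[Stein exponent]\label{thm:stein}
Let $\rho\in\cS(AB)$, $\bullet\in\{\iid,\sym,\sh\}$, and $\kappa\in[0,\infty]$.
\begin{enumerate}[label=(\alph*)]
\item We have $\eps_m^\bullet(R)\to0$ for $R<\min\{I,\kappa\}$, and $\eps_m^\bullet(R)\to1$ for $R>\min\{I,E_{\mathrm{rel}}+\kappa\}$.
\item If $\bullet=\sh$ or $\rho$ is separable, then the Stein exponent is $\min\{I,\kappa\}$.
\item If $\bullet\in\{\iid,\sym\}$ and $\rho$ is pure, then the Stein exponent is $\min\{I,\frac12(I+\kappa)\}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:stein}.
\end{proof}

For a pure state, the exponent rises from the entanglement entropy $I/2$ at $\kappa=0$ to $I$ at $\kappa=I$. It saturates at the same point as for separable states, with half the slope. The factor $\frac12$ arises because the Young diagram measured on $k$ copies of a state typically has $O(\sqrt k)$ rows. The alternative can therefore imitate the state with random block states of rank about $\sqrt k$.

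\begin{rem}[The logarithmic scale is the right one for every correlated state]
For small $t>0$, the state $(1-t)\rho_A\otimes\rho_B+t\rho$ is separable. This follows by local filtering from the existence of a separable ball around the maximally mixed state~\cite{zhsl}. Convexity then gives $E_{\mathrm{rel}}\leq(1-t)I$. So for every correlated $\rho$, Theorem~\ref{thm:stein}~(a) shows that the Stein exponent $I$ is retained for $\kappa\geq I$ and lost on the non-empty range $\kappa<I-E_{\mathrm{rel}}$. For mixed entangled states and product alternatives, we do not know the exact threshold.
\end{rem}

\begin{rem}[How much permutation symmetry is needed]
Let $\rho$ be separable and let $G_n$ be any subgroup of $S_n$. Consider the alternative of all $\sigma_{A^n}\otimes\tau_{B^n}$ with $G_n$-invariant $\sigma_{A^n}$. Its convex hull contains the average of $\rho^{\otimes n}$ over the action of $G_n$ on $A^n$, and this average dominates $\rho^{\otimes n}/|G_n|$. Retaining the Stein exponent $I$ therefore requires $|G_n|\geq e^{nI-o(n)}$. By Theorem~\ref{thm:stein} with $\kappa=I$, block permutation groups of order $k!=e^{nI+o(n)}$ suffice.
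\end{rem}

\appendix

\section{Proofs for Section~\ref{ssec:oneshot}}\label{app:oneshot}

\subsection{Lemmas for Theorem~\ref{thm:oneshot}}

For $s\in[\frac12,1)$ and an operator $X\geq0$ on $AB$, let
\begin{equation}
q_s(X)\coloneqq\max_{\sigma\in\cS(A),\,\tau\in\cS(B)}\tr[X(\sigma\otimes\tau)^{1-s}],
\qquad\text{so that}\qquad q_s(\rho^s)=e^{-(1-s)I_s^{\dd}}.
\end{equation}
The function $q_s$ is continuous and monotone. For an arbitrary operator $Y$ on $AB$, let
\begin{equation}
\|Y\|_{(s)}\coloneqq q_s(YY^\dagger)^{1/2}=\max_{\sigma,\tau}\bigl\|(\sigma\otimes\tau)^{\frac{1-s}{2}}Y\bigr\|_2 .
\end{equation}
This is a norm. It is invariant under multiplication by product unitaries from the left and by arbitrary unitaries from the right.

The number $q_{1/2}(Z)$ is the maximum of $\tr[Z(F\otimes G)]$ over $F,G\geq0$ with $\|F\|_2,\|G\|_2\leq1$. Hence
\begin{equation}\label{eq:contraction}
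q_{1/2}(CZC^\dagger)\leq q_{1/2}(Z)\qquad\text{if }C=C_A\otimes C_B\text{ with }\|C_A\|_\infty,\|C_B\|_\infty\leq1 .
\end{equation}
Throughout this appendix, $k\geq1$ is fixed and $\Gamma_j\coloneqq\binom{k+j-1}{j}^{1/2}\geq1$ for $j\geq0$. An empty tensor product is the number $1$.

\begin{lem}[Cycle expansion]\label{lem:cycle}
Let $Z\geq0$ and $c>0$ satisfy $q_{1/2}(Z)\leq c$ and $\|Z\|_2\leq\sqrt k\,c$. Then $\|\cT_j(Z^{\otimes j})\|_2\leq c^j\Gamma_j$ for all $j\geq0$.
\end{lem}
\begin{proof}
Take a Schmidt decomposition $Z=\sum_lz_lF_l\otimes G_l$ in the real Hilbert spaces of self-adjoint operators. Thus $z_l\geq0$, and the families $(F_l)$ and $(G_l)$ are orthonormal. Then $\sum_lz_l^2\leq kc^2$. Since $F_l\otimes G_l\leq|F_l|\otimes|G_l|$, we also have $z_l=\tr[Z(F_l\otimes G_l)]\leq c$.

Let $\pi\in S_j$, and expand both copies of $Z^{\otimes j}$ in the trace below. Orthonormality on $B^j$ forces the two index strings to agree. Orthonormality on $A^j$ then forces them to be constant on each cycle of $\pi$. Hence
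\begin{equation}
\tr\bigl[Z^{\otimes j}U(\pi)Z^{\otimes j}U(\pi)^\dagger\bigr]=\prod_{\text{cycles }O\text{ of }\pi}\ \sum_lz_l^{2|O|}\leq c^{2j}k^{\mathrm{cyc}(\pi)},
\end{equation}
where $\mathrm{cyc}(\pi)$ is the number of cycles. The average of the left-hand side over $\pi$ is $\|\cT_j(Z^{\otimes j})\|_2^2$, because $\cT_j$ is an orthogonal projection. The average of $k^{\mathrm{cyc}(\pi)}$ is $k(k+1)\cdots(k+j-1)/j!=\Gamma_j^2$.
\end{proof}

In the remaining lemmas, $s\in(\frac12,1)$ and
\begin{equation}
\gamma\coloneqq\frac s2-\frac14\in\Bigl(0,\frac14\Bigr).
\end{equation}
The next lemma combines the fixed-point equations for the optimal product state (see~\cite{burri_prop}) with a Schur test. The second step amounts to the fact that the maximal correlation of a quantum state is at most one~\cite{beigi}.

\begin{lem}[Change of density]\label{lem:density}
For every $X>0$ on $AB$, there is a product state $\chi=\sigma\otimes\tau>0$ with $q_{1/2}(\chi^{-\gamma}X\chi^{-\gamma})\leq q_s(X)$.
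\end{lem}
\begin{proof}
Let $(\sigma,\tau)$ attain $q\coloneqq q_s(X)$. For $Y>0$, the unique state that maximizes $\sigma'\mapsto\tr[Y\sigma'^{\,1-s}]$ is proportional to $Y^{1/s}$, and the maximum is $\|Y\|_{1/s}$. Applying this to each factor gives
\begin{equation}
\tr_B[X(1\otimes\tau^{1-s})]=q\sigma^s,\qquad\tr_A[X(\sigma^{1-s}\otimes1)]=q\tau^s .
\end{equation}
The left-hand sides are positive definite, so $\chi\coloneqq\sigma\otimes\tau>0$.

Let $Z\coloneqq\chi^{-\gamma}X\chi^{-\gamma}$. Consider the positive map $\mathcal M(G)\coloneqq\tr_B[Z(1\otimes G)]$ on self-adjoint operators, with adjoint $\mathcal M^*(F)=\tr_A[Z(F\otimes1)]$. Since $\frac12-2\gamma=1-s$ and $s-2\gamma=\frac12$, we have
\begin{equation}
\mathcal M(\tau^{1/2})=q\sigma^{1/2},\qquad\mathcal M^*(\sigma^{1/2})=q\tau^{1/2}.
\end{equation}
Every self-adjoint $G$ satisfies $\pm G\leq c\,\tau^{1/2}$ for some $c$. By positivity, $\pm(\mathcal M^*\mathcal M)^l(G)\leq c\,q^{2l}\tau^{1/2}$ for all $l$. So no eigenvalue of $\mathcal M^*\mathcal M$ exceeds $q^2$. It follows that $\tr[Z(F\otimes G)]=\tr[F\mathcal M(G)]\leq q\|F\|_2\|G\|_2$ for all self-adjoint $F$ and $G$.
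\end{proof}

\begin{lem}[Interpolation]\label{lem:interp}
Let $\mathcal N$ be completely positive and let $\varrho>0$. Then
\begin{equation}
\|\mathcal N(\varrho^s)\|_{1/s}\leq\|\mathcal N(\varrho)\|_1^{2s-1}\,\|\mathcal N(\varrho^{1/2})\|_2^{2-2s}.
\end{equation}
\end{lem}
\begin{proof}
We may assume $\mathcal N\neq0$. Write $\mathcal N(Y)=K(Y\otimes1)K^\dagger$, where $K$ is a row of Kraus operators. For $u\in[\frac12,1]$, let $L_u\coloneqq K(\varrho^{u/2}\otimes1)$ and $f(u)\coloneqq\|\mathcal N(\varrho^u)\|_{1/u}=\|L_u\|_{2/u}^2$. H\"older's inequality gives
\begin{equation}
f\bigl(\tfrac{u+v}2\bigr)=\|L_uL_v^\dagger\|_{2/(u+v)}\leq\sqrt{f(u)f(v)}.
\end{equation}
Since $f$ is positive and continuous, $\log f$ is convex. The claim follows from $s=(2s-1)\cdot1+(2-2s)\cdot\frac12$.
\end{proof}

The last lemma provides the splitting. It uses two classical devices: an integral formula for solutions of Sylvester equations (see~\cite{bhatia}), and the boundedness of triangular truncation in the Schatten $4$-norm (see~\cite{gk}). We derive the forms that we need.

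\begin{lem}[Splitting]\label{lem:split}
Let $\rho>0$ be a state on $AB$, let $\chi>0$ be a product state, and let $t>0$. There is an operator $V$ on $AB$ such that
\begin{enumerate}[label=(\alph*)]
\item $\tr[V\rho V^\dagger]\leq1$,
\item $\|V\rho^{1/2}V^\dagger\|_2\leq2$,
\item $q_{1/2}(V\rho^{1/2}V^\dagger)\leq\frac{1}{4t^2}\,q_{1/2}(\chi^{-\gamma}\rho^s\chi^{-\gamma})$,
\item $\|\chi^{-\gamma}(1-V)\rho^s(1-V)^\dagger\chi^{-\gamma}\|_2\leq t^2/4$.
\end{enumerate}
\end{lem}
\begin{proof}
Take spectral decompositions $\chi=\sum_iw_iP_i$ and $\rho=\sum_ar_aQ_a$ with $r_1<r_2<\cdots$. Define
\begin{equation}
x_{ia}\coloneqq\frac{r_a^\gamma}{t\,w_i^\gamma},\qquad
\varphi(x)\coloneqq\frac{x^2}{1+x^2},\qquad
V\coloneqq\sum_{i,a}\varphi(x_{ia})P_iQ_a .
\end{equation}
Equivalently, $V$ solves $t^2\chi^{2\gamma}V+V\rho^{2\gamma}=\rho^{2\gamma}$.

(a) The operators $P_iQ_a$ are orthogonal in the Hilbert-Schmidt inner product. Hence $\|V\rho^{1/2}\|_2^2=\sum_{i,a}\varphi(x_{ia})^2r_a\tr[P_iQ_a]\leq1$.

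(b) For $u>0$, let $N_a\coloneqq\sum_{i:\,x_{ia}>u}P_i$ and $V_u\coloneqq\sum_aN_aQ_a$. Then $V=\int_0^\infty V_u\,\varphi'(u)\,\mathrm du$, and $\varphi'$ is a probability density. The projections $N_a$ increase with $a$. For $a\leq b$, we therefore have
\begin{equation}
Q_bV_u^\dagger V_uQ_a=Q_bN_bN_aQ_a=Q_bN_aQ_a=Q_bV_uQ_a .
\end{equation}
Since $V_u^\dagger V_u$ is self-adjoint, this yields
\begin{align}
\|V_u\rho^{1/4}\|_4^4=\|\rho^{1/4}V_u^\dagger V_u\rho^{1/4}\|_2^2
&\leq2\sum_{a\leq b}\sqrt{r_ar_b}\,\|Q_bV_uQ_a\|_2^2\\
&\leq2\|\rho^{1/4}V_u\rho^{1/4}\|_2^2\leq2\|V_u\rho^{1/4}\|_4^2 .
\end{align}
The last step is H\"older's inequality with $\|\rho^{1/4}\|_4=1$. Thus $\|V_u\rho^{1/4}\|_4\leq\sqrt2$ for every $u$. Averaging over $u$ gives $\|V\rho^{1/2}V^\dagger\|_2=\|V\rho^{1/4}\|_4^2\leq2$.

(c) and (d) For $x>0$, the Fourier transform of the hyperbolic secant gives
\begin{equation}
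\frac{x}{1+x^2}=\frac12\int_{\mathbb R}x^{\mathrm iy}\,\mathrm d\nu(y),\qquad\mathrm d\nu(y)\coloneqq\frac{\mathrm dy}{2\cosh(\pi y/2)},
\end{equation}
and $\nu$ is a probability measure. Therefore
\begin{equation}
\Psi(Y)\coloneqq\sum_{i,a}\frac{x_{ia}}{1+x_{ia}^2}P_iYQ_a=\frac12\int_{\mathbb R}t^{-\mathrm iy}\chi^{-\mathrm i\gamma y}\,Y\rho^{\mathrm i\gamma y}\,\mathrm d\nu(y).
\end{equation}
The unitaries $\chi^{-\mathrm i\gamma y}$ are products. Hence $\|\Psi(Y)\|\leq\frac12\|Y\|$ holds both for $\|\cdot\|_{(1/2)}$ and for $\|\cdot\|_4$. Comparing the coefficients of $P_iQ_a$ and using $\gamma+\frac14=\frac s2$, we find
\begin{equation}
V\rho^{1/4}=t^{-1}\Psi(\chi^{-\gamma}\rho^{s/2}),\qquad
\chi^{-\gamma}(1-V)\rho^{s/2}=t\,\Psi(\rho^{1/4}).
\end{equation}
Taking $\|\cdot\|_{(1/2)}^2$ in the first identity gives (c). Taking $\|\cdot\|_4^2$ in the second gives (d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oneshot}}

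Let $M\coloneqq\max\{q_s(\rho^s),k^{s-1}\}=\exp(-(1-s)\min\{I_s^{\dd},\log k\})$. The main part of the proof establishes
\begin{equation}\label{eq:norm}
\bigl\|\cT_k\bigl((\rho^s)^{\otimes k}\bigr)\bigr\|_{1/s}\leq(e^4M)^k .
\end{equation}

\begin{proof}[Proof of~\eqref{eq:norm}]
For $s=\frac12$, apply Lemma~\ref{lem:cycle} with $Z=\rho^{1/2}$ and $c=M$, and use $\Gamma_k\leq2^k$. Now let $s>\frac12$. Both sides are continuous in $\rho$, so we may assume $\rho>0$.

Let $\chi=\sigma\otimes\tau$ be given by Lemma~\ref{lem:density} for $X=\rho^s$. Let $V$ be given by Lemma~\ref{lem:split} with $t^2=\sqrt k\,M$. Set
\begin{equation}
X_1\coloneqq V\rho^sV^\dagger,\qquad X_2\coloneqq(1-V)\rho^s(1-V)^\dagger .
\end{equation}
Then $\rho^s\leq2X_1+2X_2$, because the difference equals $(1-2V)\rho^s(1-2V)^\dagger$.

\emph{Step 1: the part $X_1$.} Let $Z_1\coloneqq V\rho^{1/2}V^\dagger$. By Lemma~\ref{lem:split}~(b) and (c), $\|Z_1\|_2\leq2$ and $q_{1/2}(Z_1)\leq1/(4\sqrt k)$. So Lemma~\ref{lem:cycle} applies to $Z_1$ with $c=2/\sqrt k$. We use Lemma~\ref{lem:interp} with $\varrho=\rho^{\otimes j}$ and $\mathcal N(Y)=\cT_j(V^{\otimes j}Y(V^\dagger)^{\otimes j})$. Together with Lemma~\ref{lem:split}~(a), it gives
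\begin{equation}\label{eq:X1}
\|\cT_j(X_1^{\otimes j})\|_{1/s}\leq\bigl((2/\sqrt k)^j\Gamma_j\bigr)^{2-2s}\leq(2M)^j\Gamma_j .
\end{equation}
For any product state $\zeta$, with powers taken on its support, $u\mapsto\tr[V\rho^uV^\dagger\zeta^{1-u}]$ is a non-negative combination of exponentials. It is therefore log-convex. Its values at $u=1$ and $u=\frac12$ are at most $1$ and $1/(4\sqrt k)$, respectively. Hence
\begin{equation}\label{eq:qX1}
q_s(X_1)\leq(4\sqrt k)^{2s-2}<M .
\end{equation}

\emph{Step 2: the part $X_2$.} By~\eqref{eq:qX1} and the triangle inequality,
\begin{equation}
q_s(X_2)^{1/2}=\|\rho^{s/2}-V\rho^{s/2}\|_{(s)}<2\sqrt M .
\end{equation}
Apply Lemma~\ref{lem:density} to $X_2+\delta1$ for a sufficiently small $\delta>0$. This gives a product state $\chi'=\sigma'\otimes\tau'>0$ that satisfies the first of the two bounds
\begin{equation}\label{eq:twobounds}
q_{1/2}(\chi'^{-\gamma}X_2\chi'^{-\gamma})\leq4M,\qquad\|\chi^{-\gamma}X_2\chi^{-\gamma}\|_2\leq\sqrt k\,M/4 .
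\end{equation}
The second bound is Lemma~\ref{lem:split}~(d).

To merge the two densities, let $\Omega\coloneqq(\sigma+\sigma')\otimes(\tau+\tau')$ and $Z_2\coloneqq\Omega^{-\gamma}X_2\Omega^{-\gamma}$. The function $x\mapsto x^{2\gamma}$ is operator monotone, so $\Omega^{-\gamma}\chi^\gamma$ and $\Omega^{-\gamma}\chi'^\gamma$ are tensor products of contractions. By~\eqref{eq:contraction} and~\eqref{eq:twobounds}, $q_{1/2}(Z_2)\leq4M$ and $\|Z_2\|_2\leq\sqrt k\,M/4$. So Lemma~\ref{lem:cycle} applies to $Z_2$ with $c=4M$.

Because $\Omega$ is a product, $\Omega^{\otimes j}$ commutes with every $U(\pi)$. Thus
\begin{equation}
\cT_j(X_2^{\otimes j})=(\Omega^\gamma)^{\otimes j}\,\cT_j(Z_2^{\otimes j})\,(\Omega^\gamma)^{\otimes j}.
\end{equation}
H\"older's inequality with $s=\gamma+\frac12+\gamma$ and $\tr[\Omega]=4$ gives
\begin{equation}\label{eq:X2}
\|\cT_j(X_2^{\otimes j})\|_{1/s}\leq4^{2\gamma j}(4M)^j\Gamma_j\leq(8M)^j\Gamma_j .
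\end{equation}

\emph{Step 3: recombination.} Expand $(X_1+X_2)^{\otimes k}$, and consider a term with $X_1$ in $j$ given positions. Its image under $\cT_k$ is unchanged if we first shuffle these $j$ positions and the other $k-j$ positions separately. Since $\cT_k$ is positive and does not increase the norm, \eqref{eq:X1} and~\eqref{eq:X2} imply
\begin{equation}
\bigl\|\cT_k\bigl((\rho^s)^{\otimes k}\bigr)\bigr\|_{1/s}\leq2^k\sum_{j=0}^k\binom kj(2M)^j(8M)^{k-j}\,\Gamma_j\Gamma_{k-j}.
\end{equation}
By Vandermonde's identity, $\Gamma_j^2\Gamma_{k-j}^2\leq\binom{3k-2}{k}\leq(27/4)^k$. The right-hand side is therefore at most $(30\sqrt3\,M)^k$, and $30\sqrt3<e^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Let $W\coloneqq(e^4M)^k$. If $\xi\in\cH_k^{\sh}$, then $\xi^{1-s}$ is also fixed by $\cT_k$. H\"older's inequality and~\eqref{eq:norm} give
\begin{equation}\label{eq:W}
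\tr[(\rho^s)^{\otimes k}\xi^{1-s}]=\tr\bigl[\cT_k\bigl((\rho^s)^{\otimes k}\bigr)\xi^{1-s}\bigr]\leq W .
\end{equation}
This is the lower bound in~\eqref{eq:oneshot}. For the upper bound, the states in $\cH_k^{\iid}$ give the value $kI_s^{\dd}$. The state $\cT_k(\rho^{\otimes k})\geq\rho^{\otimes k}/k!$ gives at most $\log k!\leq k\log k$, by operator monotonicity of $x\mapsto x^{1-s}$.

For~\eqref{eq:oneshot-test}, we use that $\min_{0\leq T\leq1}(\tr[X(1-T)]+\tr[YT])\leq\tr[X^sY^{1-s}]$ for all $X,Y\geq0$~\cite{audenaert}. Let $\mu\coloneqq e^{-kR}$ and $z\coloneqq(W/\mu)^{1/s}$. By the minimax theorem and~\eqref{eq:W},
\begin{equation}
\min_{0\leq T\leq1}\max_{\xi\in\cH_k^{\sh}}\bigl(\tr[\rho^{\otimes k}(1-T)]+z\tr[\xi T]\bigr)\leq z^{1-s}W .
\end{equation}
A minimizing test has type-II error at most $z^{-s}W=\mu$. Its type-I error is at most $z^{1-s}W=W^{1/s}\mu^{-(1-s)/s}$, which is~\eqref{eq:oneshot-test}.
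\end{proof}

\section{Proofs for Section~\ref{ssec:direct}}

\subsection{Lemma for Theorem~\ref{thm:direct}}

\begin{lem}[Imitation]\label{lem:imitate}
Let $\eta\in\cS(AB)$, $\sigma\in\cS(A)$, $\tau\in\cS(B)$, and $0\leq j\leq k$. Suppose that $\bullet=\sh$ or that $\eta$ is separable. Then the convex hull of $\cH_k^\bullet$, for blocks of length $m$, contains a state $\xi$ with
\begin{equation}\label{eq:imitate}
\eta^{\otimes mj}\otimes(\sigma\otimes\tau)^{\otimes m(k-j)}\leq(4e)^kk^j\,\xi .
\end{equation}
\end{lem}
\begin{proof}
Denote the left-hand side by $\zeta$. If $j=0$, take $\xi=\zeta$. If $\bullet=\sh$, take $\xi=\cT_k(\zeta)$. The permutations of the last $k-j$ blocks fix $\zeta$, so $\xi\geq\frac{(k-j)!}{k!}\zeta\geq k^{-j}\zeta$.

Now let $\eta$ be separable and $j\geq1$. Choose i.i.d.\ pairs of block states $(\sigma_i,\tau_i)$, $1\leq i\leq j$, with $\mathbb E[\sigma_i\otimes\tau_i]=\eta^{\otimes m}$. Let $\bar\sigma$ and $\bar\tau$ be the arithmetic means of the $\sigma_i$ and the $\tau_i$. In the expansion of $(\bar\sigma\otimes\bar\tau)^{\otimes j}$, keep only the $j!$ terms $j^{-2j}\bigotimes_i(\sigma_{\pi(i)}\otimes\tau_{\pi(i)})$ with $\pi\in S_j$. This shows
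\begin{equation}
\mathbb E[(\bar\sigma\otimes\bar\tau)^{\otimes j}]\geq j!\,j^{-2j}\eta^{\otimes mj}\geq(ek)^{-j}\eta^{\otimes mj}.
\end{equation}
The product state $\chi\coloneqq\frac14(\bar\sigma+\sigma^{\otimes m})\otimes(\bar\tau+\tau^{\otimes m})$ dominates both $\frac14\bar\sigma\otimes\bar\tau$ and $\frac14(\sigma\otimes\tau)^{\otimes m}$. Hence $\xi\coloneqq\mathbb E[\chi^{\otimes k}]$ satisfies~\eqref{eq:imitate}. It lies in the convex hull of $\cH_k^{\iid}$.
\end{proof}

If $\bullet=\sh$ or $\rho$ is separable, then the case $j=k$ gives
\begin{equation}\label{eq:cap}
1-\eps_m^\bullet(R)\leq(4ek)^ke^{-nR}.
\end{equation}
For $\kappa<\infty$, the right-hand side is $e^{-n(R-\kappa+o(1))}$.

\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

\subsubsection{Proof of achievability}
Apply~\eqref{eq:oneshot-test} to $\rho^{\otimes m}$ with the rate $mR$, and use additivity. For all $R\in\mathbb R$ and $s\in(\frac12,1)$, this gives
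\begin{equation}\label{eq:ach}
-\frac1n\log\eps_m^{\sh}(R)\geq\frac{1-s}{s}\Bigl(\min\Bigl\{I_s^{\dd},\frac{\log k}{m}\Bigr\}-R\Bigr)-\frac8m .
\end{equation}
Let $m\to\infty$ and optimize over $s$. By~\eqref{eq:order}, this proves~\eqref{eq:direct}.\qed

\subsubsection{Proof of optimality}
Suppose that $\bullet=\sh$ or that $\rho$ is separable. Let $R>R_{1/2}$, and write $\bar E\coloneqq\limsup_{m\to\infty}-\frac1n\log\eps_m^\bullet(R)$. By~\eqref{eq:order} and~\eqref{eq:known-direct}, $\bar E\leq E(R)$. This settles the case $\kappa=\infty$, so let $\kappa<\infty$. We first show, with no further assumption on $\kappa$, that
\begin{align}
\bar E&=0&&\text{if }R\geq\kappa,\label{eq:conv0}\\
\bar E&\leq\frac{\kappa-R}{\kappa-R'}E(R')&&\text{if }R_{1/2}\leq R'\leq R<\kappa.\label{eq:conv1}
\end{align}

For $R>\kappa$, \eqref{eq:conv0} follows from~\eqref{eq:cap}. Let $R\leq\kappa$. Then $\kappa>0$, so $k\to\infty$. Fix $R'\in(R_{1/2},R)$ and $\theta\in[0,1)$ with
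\begin{equation}\label{eq:theta}
1-\theta>\frac{\kappa-R}{\kappa-R'},\qquad\text{equivalently}\qquad R-\theta\kappa>(1-\theta)R' .
\end{equation}
Let $j\coloneqq\lfloor\theta k\rfloor$ and $n'\coloneqq m(k-j)$. Let $T$ be an optimal test for $\eps_m^\bullet(R)$. Define a test on the last $n'$ copies by $T'\coloneqq\tr_{(AB)^{mj}}[(\rho^{\otimes mj}\otimes1)T]$. It has the same type-I error as $T$. By Lemma~\ref{lem:imitate} and~\eqref{eq:theta}, for all large $m$ and all states $\sigma$ and $\tau$,
\begin{equation}
\tr[(\sigma\otimes\tau)^{\otimes n'}T']\leq(4e)^kk^je^{-nR}\leq e^{-n'R'}.
\end{equation}
Hence $\eps_m^\bullet(R)\geq\hat\alpha^{\iid}_{n',\rho}(e^{-n'R'})$, and~\eqref{eq:known-direct} gives $\bar E\leq(1-\theta)E(R')$. Now let $1-\theta$ decrease to its lower bound in~\eqref{eq:theta}. For $R=\kappa$, this proves~\eqref{eq:conv0}. For $R<\kappa$, it proves~\eqref{eq:conv1}, where the endpoints $R'\in\{R_{1/2},R\}$ follow by continuity of $E$.

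Next, substitute $b=(1-s)/s$ and define $h(b)\coloneqq b\,I^{\dd}_{1/(1+b)}$ for $b\in(0,1]$, with $h(0)\coloneqq0$. Then
\begin{equation}\label{eq:legendre}
E(R)=\max_{b\in[0,1]}\bigl(h(b)-bR\bigr),\qquad E_\kappa(R)=\max_{b\in[0,1]}\bigl(\min\{h(b),b\kappa\}-bR\bigr).
\end{equation}
We have $h(b)=(1+b)f(\frac1{1+b})$ for the concave function $f(s)=(1-s)I_s^{\dd}$, so $h$ is concave. It is continuous, and its one-sided derivatives at the endpoints are $h'_+(0)=I$ and $h'_-(1)=R_{1/2}$.

Now assume $\kappa\geq I_{1/2}^{\dd}=h(1)$. Since $E_\kappa(R)\geq0$, \eqref{eq:conv0} covers the case $R\geq\kappa$. Let $R<\kappa$, and let $b_*$ maximize $h(b)-bR$.

Case 1: $h(b_*)\leq b_*\kappa$. Then $E_\kappa(R)=E(R)\geq\bar E$.

Case 2: $h(b_*)>b_*\kappa$. Then there is $b_0\in(b_*,1]$ with $h(b_0)=b_0\kappa$. Let $R'\coloneqq h'_-(b_0)$. By concavity and the choice of $b_*$,
\begin{equation}
R_{1/2}\leq R'\leq\frac{h(b_0)-h(b_*)}{b_0-b_*}\leq R .
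\end{equation}
The point $b_0$ maximizes $h(b)-bR'$, so $E(R')=b_0(\kappa-R')$. By~\eqref{eq:conv1} and~\eqref{eq:legendre}, $\bar E\leq b_0(\kappa-R)\leq E_\kappa(R)$.\qed

\subsection{Proof of Corollary~\ref{cor:critical}}\label{app:critical}
\begin{proof}
Since $h'_-(1)<R<h'_+(0)$, the maximizers of $h(b)-bR$ form a compact subset of $(0,1)$. Let $b_R$ be the largest one. Then $s_R=1/(1+b_R)$ is well defined, and $E(R)=b_R(I_{s_R}^{\dd}-R)>0$.

(a) Choosing $s=s_R$ in~\eqref{eq:direct} gives the lower bound $E(R)$. The matching upper bound follows from~\eqref{eq:order} and~\eqref{eq:known-direct}.

(b) If $\kappa\leq R$, use~\eqref{eq:conv0}. Otherwise $R<\kappa<I_{s_R}^{\dd}$, so $E(R)>b_R(\kappa-R)$. For $\delta>0$, let $b_\delta$ maximize $h(b)-b(R-\delta)$. Every limit point of $b_\delta$ as $\delta\to0$ maximizes $h(b)-bR$. Hence
\begin{equation}
E(R-\delta)\leq E(R)+b_\delta\delta\leq E(R)+b_R\delta+o(\delta).
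\end{equation}
Inserting $R'=R-\delta$ into~\eqref{eq:conv1} gives
\begin{equation}
\bar E\leq E(R)-\Bigl(\frac{E(R)}{\kappa-R}-b_R\Bigr)\delta+o(\delta).
\end{equation}
This is smaller than $E(R)$ for small $\delta$.
\end{proof}

\section{Proof for Section~\ref{ssec:sc}}\label{app:sc}

\subsection{Proof of achievability}
By~\eqref{eq:order}, it suffices to treat $\bullet=\sh$. First let $R\leq\kappa$.

Let $\omega\coloneqq\omega_{A^m}\otimes\omega_{B^m}$. Let $\mathcal P$ be the tensor product of the pinching maps for the spectral projections of $\omega_{A^m}$ and of $\omega_{B^m}$. The state $\hat\rho\coloneqq\mathcal P(\rho^{\otimes m})$ commutes with $\omega$. Set $g\coloneqq(m+1)^{d_A^2+d_B^2}$. The pinching inequality gives $\rho^{\otimes m}\leq g\hat\rho$.

Let $T_0$ be an optimal test for $\hat\alpha^{\sym}_{m,\rho}(e^{-mR})$, and define
\begin{equation}
p\coloneqq\frac{\tr[\rho^{\otimes m}T_0]}{2g}>0,\qquad\Pi\coloneqq\{\hat\rho\geq pe^{mR}\omega\},\qquad w\coloneqq\tr[\hat\rho\,\Pi].
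\end{equation}
By~\eqref{eq:known-sc}, $-\frac1m\log p\to\widetilde E(R)$. We have $\hat\rho\leq\hat\rho\,\Pi+pe^{mR}\omega$ and $\tr[\omega T_0]\leq e^{-mR}$. Hence $2p\leq\tr[\hat\rho T_0]\leq w+p$, that is, $w\geq p$.

The state $\zeta\coloneqq\hat\rho\,\Pi/w$ is invariant under simultaneous permutations of $A^m$ and $B^m$. By joint concavity (Section~\ref{ssec:rmi}), the maximum defining $q_{1/2}(\zeta^{1/2})$ is attained at permutation invariant states. Using~\eqref{eq:universal}, operator monotonicity of the square root, and the definition of $\Pi$, we obtain
\begin{equation}
\exp\bigl(-I_{1/2}^{\dd}(A^m:B^m)_\zeta\bigr)=q_{1/2}(\zeta^{1/2})^2\leq g\tr[\zeta^{1/2}\omega^{1/2}]^2\leq\frac{gw}{p}e^{-mR}.
\end{equation}
Since $gw/p\geq1$, the bound~\eqref{eq:oneshot-test} with $s=\frac12$ yields a test $T_1$ with
\begin{equation}
\tr[\zeta^{\otimes k}T_1]\geq\frac12,\qquad\|\cT_k(T_1)\|_\infty\leq\mu\coloneqq2\Bigl(\frac{e^8gw}{p}\max\bigl\{e^{-mR},k^{-1}\bigr\}\Bigr)^k .
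\end{equation}
As $\mu\geq e^{-nR}$, the operator $T\coloneqq e^{-nR}\mu^{-1}\mathcal P^{\otimes k}(T_1)$ is a test. The map $\mathcal P^{\otimes k}$ is positive and unital and commutes with $\cT_k$, so $\|\cT_k(T)\|_\infty\leq e^{-nR}$. From $\hat\rho\geq w\zeta$ we get
\begin{equation}
\tr[\rho^{\otimes n}T]\geq\frac{e^{-nR}w^k}{2\mu}=\frac14\Bigl(\frac{p}{e^8g}\min\bigl\{1,ke^{-mR}\bigr\}\Bigr)^k=e^{-n(\widetilde E(R)+o(1))},
\end{equation}
where the last step uses $R\leq\kappa$.

For $R>\kappa$, multiply the test constructed for the rate $\kappa$ by $e^{-n(R-\kappa)}$. This achieves the exponent $\widetilde E(\kappa)+R-\kappa$.\qed

\subsection{Proof of optimality}
For $R\leq\kappa$, the claim follows from~\eqref{eq:order} and~\eqref{eq:known-sc}.

Let $R>\kappa$, and let $T$ be a test with $\|\cT_k(T)\|_\infty\leq e^{-nR}$. Then $T\leq k!\,\cT_k(T)\leq k^ke^{-nR}$. So $k^{-k}e^{nR}T$ is a test, and its type-II error is at most $k^{-k}$. Therefore
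\begin{equation}
1-\eps_m^{\sh}(R)\leq k^ke^{-nR}\bigl(1-\hat\alpha^{\iid}_{n,\rho}(k^{-k})\bigr).
\end{equation}
We have $k^k=e^{n(\kappa+o(1))}$. The last factor is at most $e^{-n(\widetilde E(\kappa)-o(1))}$. For $\kappa>0$, this follows from~\eqref{eq:known-sc} at rates slightly below $\kappa$ and the continuity of $\widetilde E$. For $\kappa=0$, it is trivial because $\widetilde E(0)=0$. This proves~\eqref{eq:sc2}.

If $\rho$ is separable and $\kappa\leq I$, then $\widetilde E(\kappa)=0$, and~\eqref{eq:cap} gives the required bound for the product alternatives.\qed

\section{Proof for Section~\ref{ssec:stein}}\label{app:stein}

\subsection{Proof of Theorem~\ref{thm:stein} (a) and (b)}
If $R<\min\{I,\kappa\}$, choose $s<1$ with $I_s^{\dd}>R$. Then~\eqref{eq:ach} gives $\eps_m^\bullet(R)\to0$. If $R>I$, then $\eps_m^\bullet(R)\to1$ by~\eqref{eq:order}.

Let $R>E_{\mathrm{rel}}+\kappa$, and let $\eta$ be a separable state with $D(\rho\|\eta)=E_{\mathrm{rel}}$. By Lemma~\ref{lem:imitate} with $j=k$, every feasible test satisfies $\tr[\eta^{\otimes n}T]\leq e^{-n(R-\kappa+o(1))}$. Since $R-\kappa>D(\rho\|\eta)$, the strong converse of the quantum Stein lemma~\cite{on} gives $\tr[\rho^{\otimes n}T]\to0$. This proves (a). Part (b) follows from (a) and~\eqref{eq:cap}.\qed

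\subsection{Proof of Theorem~\ref{thm:stein} (c)}
Let $\rho=\proj\psi$ and $H\coloneqq-\tr[\rho_A\log\rho_A]=I/2$. The claimed exponent is $H+\min\{H,\kappa/2\}$.

For a Young diagram $\lambda$ with $j$ boxes, let $f_\lambda$ be the dimension of the associated irreducible representation of $S_j$. Let $P_\lambda$ be the corresponding isotypic projection on a $j$-fold tensor power.

\subsubsection{Proof of achievability}
It suffices to treat $\bullet=\sym$. Fix $\delta>0$ and a real number $x<\min\{H,\kappa/2\}$. Here $P_\lambda$ acts on the $k$ blocks of $A^n$.

The operator $P_\lambda\cT_k(\rho^{\otimes n})P_\lambda$ has trace $\tr[P_\lambda\rho_A^{\otimes n}]$. Its range is spanned by the vectors $U(\pi)P_\lambda\ket\psi^{\otimes n}$. The operators $U(\pi)P_\lambda$ span a space of dimension at most $f_\lambda^2$, so the rank is at most $f_\lambda^2$. Since $\rho^s=\rho$, H\"older's inequality, \eqref{eq:norm} for the state $\rho^{\otimes m}$, and additivity give
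\begin{equation}
\tr[P_\lambda\rho_A^{\otimes n}]\leq f_\lambda^{2(1-s)}\|\cT_k(\rho^{\otimes n})\|_{1/s}
\leq e^{4k}\Bigl(f_\lambda^2\,e^{-n\min\{I_s^{\dd},\,(\log k)/m\}}\Bigr)^{1-s}.
\end{equation}
Choose $s\in(\frac12,1)$ with $I_s^{\dd}>2x$. There are at most $2^k$ diagrams, and $k=o(n)$. Hence the diagrams with $f_\lambda<e^{nx}$ have vanishing total weight.

Let
\begin{equation}
\Pi\coloneqq\bigl\{e^{-n(H-\delta)}1\geq\rho_A^{\otimes n}\bigr\}\sum_{\lambda:\,f_\lambda\geq e^{nx}}P_\lambda,\qquad\ket\phi\coloneqq\Pi\ket\psi^{\otimes n},\qquad T\coloneqq\proj\phi .
\end{equation}
The two factors of $\Pi$ are commuting projections, and both commute with $\rho_A^{\otimes n}$. By the law of large numbers and the previous paragraph, $\tr[\rho^{\otimes n}T]=\tr[\Pi\rho_A^{\otimes n}]^2\to1$.

Let $\sigma\otimes\tau\in\cH_k^{\sym}$. By Schur's lemma, each non-zero eigenvalue of $P_\lambda\sigma$ has multiplicity at least $f_\lambda$. Hence $\|\Pi\sigma\Pi\|_\infty\leq e^{-nx}$. The two marginals of the vector $\sigma^{1/2}\ket\phi$ have the same non-zero spectrum, so
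\begin{equation}
\tr[(\sigma\otimes\tau)T]\leq\bigl\|\sigma^{1/2}\,\Pi\rho_A^{\otimes n}\,\sigma^{1/2}\bigr\|_\infty\leq e^{-n(H-\delta)}\|\Pi\sigma\Pi\|_\infty\leq e^{-n(H+x-\delta)}.
\end{equation}
Thus $\eps_m^{\sym}(R)\to0$ for every $R<H+\min\{H,\kappa/2\}$.\qed

\subsubsection{Proof of optimality}
It suffices to treat $\bullet=\iid$. By part (a), we may assume $\kappa<2H$. Fix $R>H+\kappa/2$ and $0<\delta<\min\{1,H-\kappa/2\}$. We use two standard facts.
\begin{enumerate}[label=(\roman*)]
\item For any state $\eta$, the distribution $\lambda\mapsto\tr[P_\lambda\eta^{\otimes j}]$ is that of the Robinson-Schensted-Knuth shape of $j$ i.i.d.\ letters drawn from the spectrum of $\eta$. The number of rows is the length of a longest strictly decreasing subsequence (see~\cite{ow}). By a union bound, the probability of at least $\ell$ rows is at most $\binom j\ell/\ell!\leq(e^2j/\ell^2)^\ell$.
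\item Let $P$ be a Haar random projection of rank $r$ on $\mathbb C^D$, and let $\lambda$ have at most $r$ rows. By Schur's lemma and the hook-content formula~\cite{stanley},
\begin{equation}\label{eq:content}
\mathbb E[P^{\otimes j}]P_\lambda=\Bigl(\prod_{(a,b)\in\lambda}\frac{r+b-a}{D+b-a}\Bigr)P_\lambda ,
\end{equation}
where $a$ is the row and $b$ is the column of a box.
\end{enumerate}

\emph{Step 1: approximating the null hypothesis.} Let $\Pi$ be the spectral projection of $\rho_A^{\otimes m}$ for the interval $[e^{-m(H+\delta)},e^{-m(H-\delta)}]$, and let $D$ be its rank. Write $\ket\psi^{\otimes m}=\ket u+\ket v$ with $\ket u\coloneqq\Pi\ket\psi^{\otimes m}$. Then $\langle v|v\rangle\to0$, and $\frac12e^{m(H-\delta)}\leq D\leq e^{m(H+\delta)}$ for large $m$. Set
\begin{equation}
\ell\coloneqq\lceil3\sqrt k\rceil+m,\qquad r\coloneqq2\ell=e^{m(\kappa/2+o(1))}.
\end{equation}
Then $r\leq D$ for large $m$.

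For a set $J$ of blocks, let $\Lambda_J$ be the sum of the projections $P_\lambda$ with at most $\ell$ rows, acting on the $A$-parts of these blocks. Define
\begin{equation}
\ket{\phi_J}\coloneqq\Lambda_J\ket u^{\otimes J}\otimes\ket v^{\otimes J^c},\qquad\ket\phi\coloneqq\sum_{J:\,|J^c|\leq\delta k}\ket{\phi_J}.
\end{equation}
Since $\Lambda_J$ commutes with $\Pi^{\otimes J}$, the contributions of different sets $J$ lie in orthogonal subspaces. Markov's inequality for $|J^c|$ and fact~(i) give
\begin{equation}\label{eq:approx}
\bigl\|\ket\psi^{\otimes n}-\ket\phi\bigr\|^2\leq\frac{\langle v|v\rangle}{\delta}+\Bigl(\frac{e^2}{9}\Bigr)^m\to0 .
\end{equation}

\emph{Step 2: dominating the approximation.} Use the Schmidt bases of $\ket u$ to identify both of its local supports with $\mathbb C^D$. Then $\ket u=(K\otimes1)\ket\Phi$, where $\ket\Phi$ is the standard maximally entangled unit vector and $0<K\leq e^{m\delta}$. Let $P$ be as in~(ii), and let $\bar P$ be its complex conjugate.

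Let $j=|J|$. We have $(P\otimes\bar P)^{\otimes j}(P_\lambda\otimes1)\ket\Phi^{\otimes j}=(P^{\otimes j}P_\lambda\otimes1)\ket\Phi^{\otimes j}$. So if $\lambda$ has at most $\ell$ rows, then $(P_\lambda\otimes1)\ket\Phi^{\otimes j}$ is an eigenvector of $\mathbb E[(P\otimes\bar P)^{\otimes j}]$, with the eigenvalue in~\eqref{eq:content}. Each factor of this eigenvalue is at least $\frac{r-\ell}{D-\ell}\geq\frac r{2D}$. The vector $\Lambda_J\ket\Phi^{\otimes j}$ has norm at most one and lies in the span of these eigenvectors. Therefore
\begin{equation}\label{eq:flat}
\Lambda_J\proj\Phi^{\otimes j}\Lambda_J\leq(2D/r)^j\,\mathbb E[(P\otimes\bar P)^{\otimes j}].
\end{equation}

Define the random block states
\begin{equation}
\sigma\coloneqq\frac12\Bigl(\frac{KPK}{\tr[KPK]}+\frac{1_{A^m}}{d_A^m}\Bigr),\qquad
\tau\coloneqq\frac12\Bigl(\frac{\bar P}{r}+\frac{1_{B^m}}{d_B^m}\Bigr).
\end{equation}
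Since $\tr[KPK]\leq re^{2m\delta}$, we have $KPK\otimes\bar P\leq4r^2e^{2m\delta}\sigma\otimes\tau$. We also have $\proj v\leq4(d_Ad_B)^m\sigma\otimes\tau$. Conjugate~\eqref{eq:flat} by $K^{\otimes j}$, which commutes with $\Lambda_J$. For $|J^c|\leq\delta k$, we obtain
\begin{equation}
\proj{\phi_J}\leq(8Dre^{2m\delta})^k(d_Ad_B)^{\delta n}\,\mathbb E[(\sigma\otimes\tau)^{\otimes k}].
\end{equation}

The vector $\ket\phi$ is a sum of at most $2^k$ such terms. So every test with type-II error at most $e^{-nR}$ against $\cH_k^{\iid}$ satisfies
\begin{equation}
\bra\phi T\ket\phi\leq(32Dre^{2m\delta})^k(d_Ad_B)^{\delta n}e^{-nR}\leq e^{-n\left(R-H-\kappa/2-\delta(3+\log(d_Ad_B))-o(1)\right)}.
\end{equation}
For small $\delta$, this tends to zero. By~\eqref{eq:approx}, $\tr[\rho^{\otimes n}T]\to0$, so $\eps_m^{\iid}(R)\to1$.\qed

\end{document}
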